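# Straggler-Free Acceleration from Stale Coded Gradients with Polylogarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning on a parameter server is slowed by workers that answer late. A gradient code hides these stragglers, but if a constant fraction of the $m$ workers straggles, exact decoding needs every data partition to be stored $\Omega(m)$ times. Reusing stale gradients avoids the redundancy and instead costs a factor of order $H$ in time, where $H$ is the delay bound. We show that neither price has to be paid. Each partition is stored $O(\log^3 H)$ times, and each worker returns only the sum of its gradients at the point it was sent. Against an adaptive adversary that delays any fixed fraction of the workers in every round, the server then minimizes a strongly convex sum in $O((\sqrt\kappa+H)\log(1/\varepsilon))$ expected rounds. For $H\le\sqrt\kappa$ this is the optimal rate of a network without stragglers. Convex sums take $O(\varepsilon^{-1/2}+H\log H)$ rounds, and we prove that this rate requires redundancy $\Omega(\min\{m,\log H\})$ from every scheme. The main tool is a decoder that filters late coded gradients over logarithmically many time scales. Its output is the exact gradient of a slowly changing convex majorant of the objective, so decoding errors do not build up in the momentum.

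## I. Introduction

Large convex programs are commonly divided among workers that report gradients to a parameter server, and a few slow workers can hold up the whole computation. Tandon et al. [2] introduced gradient codes, which recover the full gradient despite $s$ stragglers. They proved that this needs load $s+1$, meaning $s+1$ copies of the data. Approximate codes [3]–[5] and data encoding [6] need less, but their guarantees against adversarial stragglers stop at an error floor.

Asynchronous methods use stale gradients instead. With a uniform delay $H$, the best rate is of order $H\sqrt\kappa\log(1/\varepsilon)$ [7], [8]. For periodic updates, the largest delay can be replaced by an average [9].

Atallah, Rahnavard and Enyioha [1] combined the two remedies; see also [10]. They allow more stragglers than the code tolerates, let workers evaluate their coded gradients at different iterates, and fill the gaps with stale coded gradients. They suggest that a well chosen code should improve the convergence rate. This raises a basic question: *how much redundancy makes stale coded gradients as good as having no stragglers?*

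We answer it up to the power of a logarithm. The table shows the situation for a fixed straggler fraction $\rho\in(0,1)$, convex objectives and small $\varepsilon$.

| Scheme | Load | Rounds |
|---|---|---|
| Exact gradient code [2] with acceleration | more than $\rho m$ | $O(\varepsilon^{-1/2})$ |
| Any scheme with $m$ partitions (Theorem 2) | $d\le\rho m$ | $\Omega(Hd^{-1/2}\varepsilon^{-1/2})$ |
| Any scheme (Theorem 2) | $d\le\rho m/4$ | $\Omega(H(\rho/2)^{d}\varepsilon^{-1/2})$ |
| **Plain sums (Theorem 1)** | $O(\log^3H)$ | $O(\varepsilon^{-1/2})$ |

Our load does not grow with $m$, the dimension, the condition number or the accuracy. To our knowledge, no earlier scheme reaches the straggler-free rate in this model with load $o(\min\{m,H^2\})$.

The difficulty is that at load $d$ the responding workers weight the partitions with relative errors of about $d^{-1/2}$. The adversary can change these errors in every round, and accelerated methods accumulate gradient errors [11]. We show that a suitable decoder withstands relative errors of order $1/\log T$ over $T$ accelerated steps. This decoder and its analysis (Lemmas 3–4 and Proposition 1) are the core of the paper.

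Several ingredients are borrowed. Random replication appears in [5], and a condition like (7) below is used for least squares in [6]. Correcting a surrogate by one exact gradient goes back to [12]. Our majorant is modeled on Dafermos' energy for materials with fading memory [13] and is related to Zames–Falb multipliers [14]. The inner update is linear coupling [15], the outer loop follows RECAPP [16], and the hard function in the lower bound is of the kind used in [17], [18]. No result of [1] is used.

## II. Problem Setup

A network has $m$ workers and server nodes with a shared memory, which we treat as one server. The data consist of $M$ partitions, and the problem is

$$\min_{x\in\mathbb R^N} f(x)=\frac1M\sum_{l=1}^M f_l(x).\tag{1}$$

A *placement* assigns partition $l$ to a nonempty set $A_l$ of workers. Its *load* is

$$d=\frac mM\max_j|\{l:j\in A_l\}|,$$

so an even uncoded split has load $1$. In our scheme all the sets $A_l$ have the same size $d_0$, and worker $j$ has the fixed coded function

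$$g_j=\frac{m}{d_0M}\sum_{l:\,j\in A_l}f_l .$$

For a set $W$ of workers, let $g_W=|W|^{-1}\sum_{j\in W}g_j$. When $W$ contains all workers, $g_W=f$.

Each round has two steps.

**Push step:** The server may send a point to any free worker, which then becomes busy. Different workers may get different points.

**Pull step:** An adversary names the stragglers. Every other busy worker $j$ returns $\nabla g_j$ at the point it holds and becomes free. A busy straggler keeps its old point.

Thus an answer is a single vector, and workers keep no state between tasks.

### A. Assumptions

**Assumption 1.** Each $f_l$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer $x^*$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

**Assumption 2.** Each round has at most $\rho m$ stragglers, where $0<\rho<1$. No worker is a straggler in $H$ consecutive rounds. The adversary knows the functions, the placement and the entire past, but not the server's future coin tosses.

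The server knows $L$, $\rho$, $H$ and, where relevant, $\mu$. An algorithm started at $x^{\rm in}$ *reaches accuracy* $\varepsilon$ if its output satisfies

$$\mathbb E f(\hat x)-f(x^*)\le\varepsilon L\|x^{\rm in}-x^*\|^2 .$$

For any differentiable function $B$, we write

$$D_B(x,y)=B(x)-B(y)-\langle\nabla B(y),x-y\rangle .$$

## III. Main Algorithm

Fix the parameters

$$\gamma=\frac{1-\rho}2,\quad I=\lceil\log_2(128H\log_2 2H)\rceil,\quad Q=4^{I-7},\quad J=I+8,\quad \delta=\frac{2^{-14}}J .$$

Then $H\log_22H\le\sqrt Q\le2H\log_22H$ and $J=O(\log 2H)$.

For $0\le r\le J$ and $k\ge0$, let

$$\theta_r=2^{-r},\qquad e_r(k)=\theta_r(1-\theta_r)^k .$$

Each $e_r$ is a probability distribution on the lags $k$, and $e_0$ is concentrated at $0$. The decoding weights are

$$\pi_1=\dots=\pi_{J-1}=\frac1{32J},\qquad \pi_J=\frac{33}{32},\qquad \omega_r=\frac{\pi_{r+1}+\dots+\pi_J}{2-\theta_r}\quad(0\le r<J).$$

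Note that $\sum_r\pi_r\le17/16$, and hence $0<\omega_r\le17/16$.

The basic unit is a *stage*. It works on $F=f+\psi$, where $\psi(x)=\frac\lambda2\|x-c\|^2$ is known to the server and $0\le\lambda\le L$. We call $F$ *admissible* if it is $(L/Q)$-strongly convex.

**Algorithm 1: $\mathrm{Stage}(F,p,z_0,T)$, for an integer $1\le T\le2^I$.**

1. Push $p$ to each worker as soon as it is free, discarding answers left from earlier stages. Wait for all $m$ answers and form $\nabla F(p)$. Set $y_0=p$, $\tau=T/8$, $v_{r,-1}=0$, and $x_s=p$ for $s<0$.

2. For $t=0,\dots,T-1$, do the following.

   (a) Append $x_t=(\tau y_t+z_t)/(\tau+1)$ to the list $x_0,x_1,\dots$

   (b) In each round, push to every free worker the first list entry it has not answered, if there is one. Stop when the set $W_t$ of workers that have answered the whole list has size at least $\gamma m$. Put $\Phi_t=g_{W_t}+\psi$.

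   (c) Decode, for $0\le r<J$:
   $$v_{r,t}=(1-\theta_r)v_{r,t-1}+\theta_r\Big(\nabla\Phi_t(x_t)-\sum_{k\ge0}e_{r+1}(k)\nabla\Phi_t(x_{t-k})\Big),\tag{2}$$
   $$G_t=\nabla F(p)+\sum_{r=0}^{J-1}\omega_rv_{r,t}.\tag{3}$$

   (d) Update:
   $$y_{t+1}=x_t-\frac{G_t}{5L},\qquad z_{t+1}=z_t-\frac{\tau G_t}{5L}.\tag{4}$$

3. Return one of $x_0,\dots,x_{T-1}$, chosen uniformly with fresh coins.

Stages are combined into an approximate proximal step.

**Algorithm 2: $\mathrm{Prox}(c)$.** Let $\lambda=L/Q$ and $F=f+\frac\lambda2\|\cdot-c\|^2$.

1. Set $p_0=c$ and $p_i=\mathrm{Stage}(F,p_{i-1},c,2^i)$ for $i=1,\dots,I$. Put $q_0=p_I$.
2. Toss a fair coin until it shows tails. After the $k$th head, and before the next toss, compute $q_k=\mathrm{Stage}(F,q_{k-1},q_{k-1},2^I)$.
3. If there were $\nu$ heads, set $\tilde w=q_0+\sum_{k=1}^{\nu}2^k(q_k-q_{k-1})$. Return $q_0$ and $\xi=\lambda(c-\tilde w)$.

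### A. Remarks on the Computation of the Gradient

**Remark 1.** Every worker in $W_t$ has answered at $p,x_0,\dots,x_t$, so the server can evaluate (2). It suffices to keep each worker's latest answer and $J$ exponential moving averages of its answers. A late answer enters these averages when it arrives, and is used whenever that worker has caught up.

**Remark 2.** The vector $G_t$ is biased on purpose. If every $\Phi_t$ equals $F$, the calculation in Appendix C gives

$$G_t=\nabla F(p)+\sum_{r=1}^J\pi_r\Big(\nabla F(x_t)-\sum_{k\ge0}e_r(k)\nabla F(x_{t-k})\Big).$$

The term $r=J$ roughly replaces $\nabla F(p)$ by $\nabla F(x_t)$. Each other term adds damping of strength about $1/J$ at time scale $2^r$. This damping absorbs the adversary's changes at that scale.

## IV. Background Material

### A. Gradient Coding Scheme

An exact code [2] must give every partition weight exactly one, whichever workers answer. We require only that most partitions get weight close to one. Random replication achieves this. Set

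$$d_0=\min\Big\{m,\Big\lceil\frac{12}{\gamma\delta^2}\ln\frac{16Q}{\gamma\delta}\Big\rceil\Big\},\qquad M_0=\max\Big\{\frac{4Q(m+2)}{\gamma\delta},\,3m\ln 4m\Big\}.\tag{5}$$

**Lemma 1.** Let $M\ge M_0$, and let the $A_l$ be independent uniform sets of $d_0$ workers. With probability at least $1/2$, the load is at most $2d_0$ and

$$|D_{g_W}(x,y)-D_f(x,y)|\le\frac\delta2D_f(x,y)+\frac{\delta L}{4Q}\|x-y\|^2\tag{6}$$

holds simultaneously for all $|W|\ge\gamma m$, all functions satisfying Assumption 1, and all $x,y$.

All lemmas are proved in the Appendix. For the upper bounds we fix a placement with these two properties. If $F$ is admissible, then $D_F\ge D_f$ and $D_F(x,y)\ge\frac L{2Q}\|x-y\|^2$. Hence, whatever the adversary does,

$$|D_{\Phi_t}-D_F|\le\delta D_F .\tag{7}$$

## V. Theoretical Analysis Background

### A. Convexity

The divergence $D_B$ is linear in $B$, and $B$ is convex exactly when $D_B\ge0$. Expanding the definition gives

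$$\langle\nabla B(x)-\nabla B(y),x-w\rangle=D_B(w,x)+D_B(x,y)-D_B(w,y).\tag{8}$$

If $F$ has minimizer $w$, we measure progress by

$$S(x)=\langle\nabla F(x),x-w\rangle=F(x)-F(w)+D_F(w,x).$$

If $F$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient, then $\alpha\|x-w\|^2\le S(x)\le\beta\|x-w\|^2$.

For a convex $1$-Lipschitz function $h$ and $\eta>0$, the Moreau envelope is

$$\tilde h(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2\eta}\Big\}.$$

It is convex, has a $(1/\eta)$-Lipschitz gradient, and satisfies $h-\eta/2\le\tilde h\le h$. The minimizing $y$ is within $\eta$ of $x$, and $\nabla\tilde h(x)=(x-y)/\eta$. So $\tilde h(x)$ and $\nabla\tilde h(x)$ depend only on the restriction of $h$ to the closed $\eta$-ball about $x$.

### B. Concentration

We use the Chernoff bounds, which also hold for sampling without replacement [19]. If $X$ is binomial or hypergeometric and $0<a\le1$, then each of the events $X\ge(1+a)\mathbb EX$ and $X\le(1-a)\mathbb EX$ has probability at most $e^{-a^2\mathbb EX/3}$.

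## VI. Convergence Analysis for the Main Algorithm

Assumptions 1 and 2 hold throughout this section.

**Lemma 2.** A stage of length $T$ takes at most $2H+T/\gamma$ rounds.

Now fix one run of a stage on an admissible $F$. For the analysis, put $\Phi_i=F$ for $i<0$ and for $i\ge T$. Then (7) holds for every integer index.

**Definition 1.** For integers $s\le t$, define the function

$$B_{t,s}=\sum_{r=0}^{J-1}\omega_r\Big[\sum_{i=s}^te_r(t-i)\,e_{r+1}(i-s)\,\Phi_i-e_r(t-s)\,\Phi_s\Big].\tag{9}$$

For $0\le t\le T$, define

$$F_t(x)=F(p)+\langle\nabla F(p),x-p\rangle+\sum_{s<t}D_{B_{t,s}}(x,x_s).\tag{10}$$

Finally, let

$$b_k=\sum_{r=1}^J\pi_re_r(k),\qquad P_t=\sum_{k>t}b_k,\qquad\sigma=\frac1{64}.$$

The sum in (10) includes negative $s$. It converges absolutely, because its coefficients decay geometrically and only finitely many distinct functions and points occur.

The next lemma is the key estimate. The combination (9) has coefficients of both signs, and the adversary chooses its terms. Nevertheless it is convex, and its curvature decreases with $t$.

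**Lemma 3.** Let $s<t$ and $k=t-s$. Then, pointwise,

$$(1-\sigma)(b_k-b_{k+1})D_F\le D_{B_{t,s}}-D_{B_{t+1,s}}\le(1+\sigma)(b_k-b_{k+1})D_F,\tag{11}$$

$$(1-\sigma)b_kD_F\le D_{B_{t,s}}\le(1+\sigma)b_kD_F .\tag{12}$$

**Lemma 4.** For $0\le t\le T$, the following hold.

(a) $1.02\le P_t\le17/16$.

(b) $F_t$ is convex and $F_t\ge F$. Moreover $F_0(p)=F(p)$.

(c) If $t<T$, then $G_t=\nabla F_t(x_t)$ and $F_{t+1}(y_{t+1})\le F_t(x_t)-\|G_t\|^2/(10L)$.

**Proposition 1.** Let $F$ be admissible with minimizer $w$. Every run of $\mathrm{Stage}(F,p,z_0,T)$ satisfies

$$\frac1T\sum_{t=0}^{T-1}S(x_t)\le\frac18S(p)+\frac{20L}{T^2}\|z_0-w\|^2 .\tag{13}$$

In particular, the right side bounds the expected value of $S$ at the output, conditional on the history before the stage.

*Proof.* We bound $\Sigma=\sum_{t=0}^{T-1}\langle G_t,x_t-w\rangle$ from both sides.

*Upper bound.* We have $x_t-z_t=\tau(y_t-x_t)$. Since $F_t$ is convex with gradient $G_t$ at $x_t$,

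$$\langle G_t,x_t-z_t\rangle\le\tau\big(F_t(y_t)-F_t(x_t)\big).$$

By (4),

$$\langle G_t,z_t-w\rangle=\frac{5L}{2\tau}\big(\|z_t-w\|^2-\|z_{t+1}-w\|^2\big)+\frac{\tau}{10L}\|G_t\|^2 .$$

By Lemma 4(c), the last term is at most $\tau(F_t(x_t)-F_{t+1}(y_{t+1}))$. Add the two relations and sum over $t$. Since $F_0(y_0)=F(p)$ and $F_T(y_T)\ge F(w)$, we obtain

$$\Sigma\le\frac T8\big(F(p)-F(w)\big)+\frac{20L}T\|z_0-w\|^2 .\tag{14}$$

*Lower bound.* Differentiating (10) gives

$$G_t=\nabla F(p)+\sum_{s<t}\big(\nabla B_{t,s}(x_t)-\nabla B_{t,s}(x_s)\big).$$

Apply (8) to each summand, and expand $\langle\nabla F(p),x_t-w\rangle$ in divergences:

$$\begin{aligned}\langle G_t,x_t-w\rangle={}&F(x_t)-F(w)-D_F(x_t,p)+D_F(w,p)\\&+\sum_{s<t}\big[D_{B_{t,s}}(w,x_t)+D_{B_{t,s}}(x_t,x_s)-D_{B_{t,s}}(w,x_s)\big].\end{aligned}$$

Now use (12). The weights $b_{t-s}$ sum to $P_0$ over all $s<t$. They sum to $P_t$ over $s<0$, where $x_s=p$. Since $(1-\sigma)P_t\ge1$, the middle terms in the bracket sum to at least $D_F(x_t,p)$. Also $(1+\sigma)P_t-1\le1/8$. Therefore

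$$\begin{aligned}\langle G_t,x_t-w\rangle\ge{}&F(x_t)-F(w)-\tfrac18D_F(w,p)\\&+(1-\sigma)P_0D_F(w,x_t)-(1+\sigma)\sum_{s=0}^{t-1}b_{t-s}D_F(w,x_s).\end{aligned}$$

After summing over $t$, the coefficient of each $D_F(w,x_s)$ with $0\le s<T$ is at least

$$(1-\sigma)P_0-(1+\sigma)(P_0-P_T)=(1+\sigma)P_T-2\sigma P_0\ge\tfrac{65}{64}(1.02)-\tfrac{17}{512}>1 .$$

Hence $\Sigma\ge\sum_tS(x_t)-\frac T8D_F(w,p)$. Together with (14), this proves (13). ∎

**Proposition 2.** Let $\lambda=L/Q$. Conditional on any history, $\mathrm{Prox}(c)$ takes $O(\sqrt Q/\gamma)$ expected rounds, and for every $u\in\mathbb R^N$ its output satisfies

$$\mathbb Ef(q_0)\le f(u)+\mathbb E\Big[\langle\xi,c-u\rangle-\frac{\|\xi\|^2}{8\lambda}\Big].\tag{15}$$

*Proof.* We have $\mathbb E\nu=1$. By Lemma 2, the expected number of rounds is at most $2H(I+1)+3\cdot2^I/\gamma=O(\sqrt Q/\gamma)$.

The function $F$ is admissible. Let $w$ be its minimizer and $\Delta=\|c-w\|$. Then $S(p_0)\le2L\Delta^2$, and Proposition 1 gives

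$$\mathbb ES(p_i)\le\tfrac18\mathbb ES(p_{i-1})+20L\Delta^24^{-i}.$$

By induction, $\mathbb ES(p_i)\le40L\Delta^24^{-i}$. Since $4^I=2^{14}Q$,

$$\mathbb ES(q_0)\le\lambda\Delta^2/128.\tag{16}$$

Fix the adversary's strategy. Define $q_1,q_2,\dots$ as the outputs in the run where every toss of Step 2 shows heads. The sequence $(q_k)_{k\ge0}$ is independent of the actual tosses, and agrees with the actual run up to index $\nu$.

For every $q$ we have $20L4^{-I}\|q-w\|^2\le S(q)/8$. Proposition 1 therefore gives $\mathbb ES(q_k)\le\frac14\mathbb ES(q_{k-1})$, and so

$$\|q_k-w\|_{L^2}\le2^{-k}\Delta/\sqrt{128}.$$

Since $\Pr(\nu\ge k)=2^{-k}$, the term $\mathbf 1_{\{\nu\ge k\}}2^k(q_k-q_{k-1})$ has mean $\mathbb Eq_k-\mathbb Eq_{k-1}$. Its $L^2$ norm is at most $3\cdot2^{-k/2}\Delta/\sqrt{128}$. Summing over $k$ yields

$$\mathbb E\tilde w=w,\qquad\|\tilde w-w\|_{L^2}\le\frac{1+3/(\sqrt2-1)}{\sqrt{128}}\,\Delta\le\Delta .$$

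Thus $\mathbb E\xi=\lambda(c-w)=\nabla f(w)$ and $\mathbb E\|\xi\|^2\le2\lambda^2\Delta^2$. By convexity of $f$,

$$f(u)\ge f(w)+\langle\mathbb E\xi,u-w\rangle=F(w)+\frac{\lambda\Delta^2}2+\langle\mathbb E\xi,u-c\rangle .$$

By (16), $\mathbb Ef(q_0)\le\mathbb EF(q_0)\le F(w)+\lambda\Delta^2/128$. Hence

$$\mathbb Ef(q_0)\le f(u)+\langle\mathbb E\xi,c-u\rangle-\lambda\Delta^2/4,$$

which implies (15). ∎

## VII. Convergence Rate

**Theorem 1.** Let $m,H\ge1$, $0<\rho<1$ and $\gamma=(1-\rho)/2$. Suppose that

$$M\ge M_0=O\big(m(\gamma^{-1}H^2\log^32H+\log2m)\big).$$

There is a placement, depending only on $m,M,H,\rho$, with load

$$O\big(\gamma^{-1}\log^2(2H)\,\log(2H/\gamma)\big)$$

for which the following holds. Under Assumptions 1 and 2, and using only the coded gradients $\nabla g_j$, the server reaches any accuracy $\varepsilon\le1/2$ in

(a) $O\big(\gamma^{-1}(\varepsilon^{-1/2}+H\log2H)\big)$ expected rounds;

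(b) $O\big(\gamma^{-1}(\sqrt\kappa+H)\log(1/\varepsilon)\big)$ expected rounds, if $f$ is $\mu$-strongly convex.

All implied constants are absolute.

*Proof.* Take the placement of Lemma 1. The estimates of $M_0$ and of the load follow from (5).

(a) Start from $X_0=Z_0=x^{\rm in}$. With $\lambda=L/Q$ and $\alpha_k=2/(k+2)$, iterate

$$c_k=(1-\alpha_k)X_k+\alpha_kZ_k,\qquad(X_{k+1},\xi_k)=\mathrm{Prox}(c_k),\qquad Z_{k+1}=Z_k-\frac{\xi_k}{4\lambda\alpha_k}.$$

Apply (15), conditional on the past, with $u=(1-\alpha_k)X_k+\alpha_kx^*$. Then $c_k-u=\alpha_k(Z_k-x^*)$, so

$$\langle\xi_k,c_k-u\rangle-\frac{\|\xi_k\|^2}{8\lambda}=2\lambda\alpha_k^2\big(\|Z_k-x^*\|^2-\|Z_{k+1}-x^*\|^2\big).$$

Write $E_k=\mathbb Ef(X_k)-f(x^*)$. Bounding $f(u)$ by convexity gives

$$\frac{E_{k+1}}{\alpha_k^2}+2\lambda\,\mathbb E\|Z_{k+1}-x^*\|^2\le\frac{1-\alpha_k}{\alpha_k^2}E_k+2\lambda\,\mathbb E\|Z_k-x^*\|^2 .$$

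We have $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$ for $k\ge1$. The inequality therefore telescopes to

$$E_K\le\frac{8L\|x^{\rm in}-x^*\|^2}{Q(K+1)^2}.$$

Take $K=\lceil\sqrt{8/(Q\varepsilon)}\rceil$. By Proposition 2, the expected number of rounds is $O(K\sqrt Q/\gamma)$, which is the claimed bound.

(b) Suppose first that $\kappa\ge Q$. Running (a) with accuracy $1/(4\kappa)$ halves the expected squared distance to $x^*$. It takes $O(\sqrt\kappa/\gamma)$ expected rounds, because $H\log_22H\le\sqrt Q\le\sqrt\kappa$. Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times gives the claim.

Now suppose that $\kappa<Q$. Then $F=f$ is admissible. Starting from $p=x^{\rm in}$, repeat $p\leftarrow\mathrm{Stage}(f,p,p,T)$ with $T=\lceil13\sqrt\kappa\rceil\le2^I$. Since $20L/T^2\le\mu/8$, Proposition 1 shows that each stage divides $\mathbb ES(p)$ by at least $4$. Initially $S\le L\|x^{\rm in}-x^*\|^2$, and always $f-f(x^*)\le S$. Lemma 2 completes the proof. ∎

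### A. The Redundancy That Every Scheme Needs

For an arbitrary placement, let

$$\varphi=\max_{|U|\le\rho m}\frac1M|\{l:A_l\subseteq U\}|$$

be the largest fraction of the data that the stragglers can hide. The next bound applies to every code, since it lets an answering worker reveal the value and gradient of each of its partitions separately.

**Theorem 2.** Fix a placement with load $d$. Suppose that a randomized algorithm reaches accuracy $\varepsilon$ within $K$ expected rounds under Assumptions 1 and 2, in every dimension. Then

$$\varepsilon\ge\frac{\varphi}{864\,(1+2K/H)^2}.\tag{17}$$

Moreover, $\varphi\ge\min\{1,\lfloor\rho m/d\rfloor/M\}$. If $d\le\rho m/4$, then also $\varphi\ge\frac12(\rho/2)^{2d}$.

*Proof.* The average of $|A_l|$ is at most $d$. So the $\min\{M,\lfloor\rho m/d\rfloor\}$ least replicated partitions have at most $\rho m$ holders in total. This gives the first bound on $\varphi$.

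At least half of the partitions have $|A_l|\le2d$. If $d\le\rho m/4$, a uniform set of $\lfloor\rho m\rfloor$ workers contains such an $A_l$ with probability

$$\prod_{i=0}^{|A_l|-1}\frac{\lfloor\rho m\rfloor-i}{m-i}\ge(\rho/2)^{2d}.$$

This gives the second bound.

For (17), assume $\varphi>0$ and let $U$ attain it. The adversary lets $U$ answer only in rounds divisible by $H$, which we call reporting rounds. Put

$$k=\lfloor2K/H\rfloor+1,\qquad\eta=\frac1{12k^{3/2}},\qquad x^{\rm in}=0 .$$

Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors in $\mathbb R^N$. For $1\le r\le k$, define

$$h_r(x)=\max\Big\{\|x\|-2,\ \max_{i\le r}\big(\langle u_i,x\rangle-4i\eta\big)\Big\}.$$

Set $f_l=L\eta\tilde h_k$ if $A_l\subseteq U$, and $f_l=0$ otherwise. Assumption 1 holds, and $f=\varphi L\eta\tilde h_k$. Evaluating at $-k^{-1/2}\sum_iu_i$ shows that $\min\tilde h_k\le-k^{-1/2}$. The term $\|x\|-2$ then forces $\|x^*\|\le3$.

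Consider a shadow run with the same coins, cut off after $\lfloor2K\rfloor$ rounds, in which the $r$th reporting round is answered using $\tilde h_r$ in place of $\tilde h_k$. It has at most $k-1$ reporting rounds. Give *level* $r$ to the points answered by $U$ in reporting round $r$, and level $k$ to the output, if there is one.

A point $x$ of level $r$ depends only on $u_1,\dots,u_{r-1}$ and the coins. Conditional on these, $\mathbb E\langle u_i,x\rangle^2\le\|x\|^2/(N-k)$ for $i\ge r$. There are at most $mk$ such points. So for $N$ large, Markov's inequality and a union bound show that, with probability at least $3/4$,

$$|\langle u_i,x\rangle|\le\eta\|x\|/8\quad\text{for every }r,\text{ every }x\text{ of level }r,\text{ and every }i\ge r.\tag{18}$$

Assume (18), and let $y$ be within $\eta$ of a point $x$ of level $r$.

- If $\|x\|\le8$, then $|\langle u_i,y\rangle|\le2\eta$ for $i\ge r$. Every term of $h_k(y)$ with $i>r$ is then at most the term $i=r$.
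- If $\|x\|>8$, every term with $i>r$ is at most $\|x\|/8\le\|y\|-2$.

In both cases $h_k(y)=h_r(y)$. By the locality of the Moreau envelope and induction on the rounds, the true run agrees with the shadow run up to the cutoff.

The true run stops within $2K$ rounds with probability at least $1/2$. So with probability at least $1/4$, its output $\hat x$ satisfies (18) at level $k$. In that case $h_k(\hat x)\ge-(4k+1)\eta$, and hence $\tilde h_k(\hat x)\ge-6k\eta=-\frac12k^{-1/2}$. Averaging over the vectors, some fixed choice of them has

$$\mathbb Ef(\hat x)-f(x^*)\ge\frac14\cdot\frac{\varphi L\eta}{2\sqrt k}=\frac{\varphi L}{96k^2}.$$

The left side is at most $9\varepsilon L$, and (17) follows. ∎

**Corollary 1.** Suppose that, on a fixed placement, every sufficiently small accuracy $\varepsilon$ is reached in $C\varepsilon^{-1/2}$ expected rounds. Then

$$d\ge\min\Big\{\frac{\rho m}4,\ \frac{\ln(H/(84C))}{\ln(2/\rho)}\Big\}.$$

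If $M=m$, then also $d\ge\min\{\rho m,\ \rho H^2/(84C)^2\}$.

*Proof.* Letting $\varepsilon\to0$ in (17) gives $2\varphi\le(84C/H)^2$. Now apply the bounds on $\varphi$ in Theorem 2. When $M=m$ and $d\le\rho m$, the first of them gives $\varphi\ge\rho/(2d)$. ∎

## VIII. Conclusion

For a fixed straggler fraction and many workers, the load needed to keep the straggler-free accelerated rate lies between $\log H$ and $\log^3H$, up to constant factors. The upper bound uses the simplest code, a fixed sum at each worker, together with a decoder that works across time. Dividing the data finely is essential: with the customary $m$ partitions, the load must be of order at least $\min\{m,H^2\}$.

The results are asymptotic. Our constants are large and have not been optimized, and we report no simulations. The exact power of $\log H$ remains open, as does the extension to servers that share no memory and communicate only by consensus steps.

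## Appendix

### A. Proof of Lemma 1

Fix $W$ with $|W|\ge\gamma m$. Then

$$g_W=\frac1M\sum_lc_lf_l,\qquad c_l=\frac{m|A_l\cap W|}{d_0|W|}\in[0,1/\gamma],\qquad\mathbb Ec_l=1 .$$

Call $l$ *bad* for $W$ if $|c_l-1|>\delta/2$, and put $\beta=\gamma\delta/(8Q)$. If $d_0=m$, no partition is bad. Otherwise, each is bad independently with probability at most $2e^{-\delta^2\gamma d_0/12}\le\beta$.

The number $Y$ of bad partitions satisfies $\mathbb Ee^Y\le e^{(e-1)M\beta}$. Hence

$$\Pr(Y\ge4M\beta)\le e^{-2M\beta}\le e^{-m-2}.$$

There are at most $2^m$ sets $W$. So with probability at least $1-e^{-2}$, every $W$ has a bad fraction below $4\beta$.

On this event, write $D_{g_W}-D_f=M^{-1}\sum_l(c_l-1)D_{f_l}$ and use $0\le D_{f_l}(x,y)\le\frac L2\|x-y\|^2$. The good partitions contribute at most $\frac\delta2D_f$ in absolute value. The bad ones contribute at most $\frac{4\beta}\gamma\cdot\frac L2\|x-y\|^2$. This is (6).

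A given worker holds more than $2Md_0/m$ partitions with probability at most $e^{-Md_0/(3m)}\le1/(4m)$. The total failure probability is therefore at most $e^{-2}+1/4<1/2$. ∎

### B. Proof of Lemma 2

Every worker becomes free within $H$ rounds and answers at $p$ within $H$ more. So Step 1 takes at most $2H$ rounds, and leaves all workers free.

At the start of each round of Step 2, fewer than $\gamma m$ workers have answered the whole current list. After the push, all the others are busy with list entries. At most $\rho m$ of them straggle, so at least $(1-\gamma-\rho)m=\gamma m$ answers arrive. Each worker answers each of the $T$ entries at most once. Hence Step 2 has at most $T/\gamma$ rounds. ∎

### C. Proof of Lemma 3

By (7), every finite combination $B=\sum_ia_i\Phi_i$ satisfies

$$\Big|D_B-\Big(\sum_ia_i\Big)D_F\Big|\le\delta\Big(\sum_i|a_i|\Big)D_F .\tag{19}$$

We evaluate both sums for $B=B_{t,s}-B_{t+1,s}$.

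*The signed sum.* The generating function of $e_r$ is

$$\hat e_r(\zeta)=\sum_{k\ge0}e_r(k)\zeta^k=\frac1{1+(2^r-1)(1-\zeta)} .$$

Consequently,

$$\hat e_r-\hat e_{r+1}=2^r(1-\zeta)\hat e_r\hat e_{r+1},\qquad 1-\hat e_{r+1}=(2^{r+1}-1)(1-\zeta)\hat e_{r+1}.$$

It follows that $\hat e_r(1-\hat e_{r+1})=(2-\theta_r)(\hat e_r-\hat e_{r+1})$. Since $\hat e_0=1$, summation by parts gives

$$\sum_{r=0}^{J-1}\omega_r(\hat e_r\hat e_{r+1}-\hat e_r)=\sum_{r=0}^{J-1}(\pi_{r+1}+\dots+\pi_J)(\hat e_{r+1}-\hat e_r)=\sum_{r=1}^J\pi_r(\hat e_r-1).$$

Compare the coefficients of $\zeta^k$, where $k=t-s\ge1$. This shows that the coefficients of $B_{t,s}$ sum to $b_k$. Since $e_r(k)-e_r(k+1)=\theta_re_r(k)$, the coefficients of $B$ sum to

$$b_k-b_{k+1}=\sum_{r=1}^J\pi_r\theta_re_r(k)\ge\frac1{32J}\sum_{r=1}^J\theta_re_r(k).\tag{20}$$

*The absolute sum.* The same difference identity, together with $e_r(0)=\theta_r$, gives

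$$B=\sum_{r=0}^{J-1}\omega_r\theta_r\Big[\sum_{i=s}^te_r(t-i)e_{r+1}(i-s)\Phi_i-e_{r+1}(k+1)\Phi_{t+1}-e_r(k)\Phi_s\Big].$$

Since $\theta_r=2\theta_{r+1}$,

$$\sum_{j=0}^ke_r(j)e_{r+1}(k-j)\le e_{r+1}(k)\,\theta_r\sum_{j\ge0}\Big(\frac{1-\theta_r}{1-\theta_{r+1}}\Big)^j\le2e_{r+1}(k).\tag{21}$$

Also $e_{r+1}(k+1)\le e_{r+1}(k)$ and $e_0(k)=0$. So the absolute coefficients of $B$ sum to at most

$$\frac{17}{16}\sum_{r=0}^{J-1}\theta_r\big(3e_{r+1}(k)+e_r(k)\big)\le\frac{17}{16}\cdot7\sum_{r=1}^J\theta_re_r(k)\le256J\,(b_k-b_{k+1}),$$

where the last step uses (20). Since $256J\delta=\sigma$, inequality (19) gives (11).

Finally, fix $s$ and let $t\to\infty$. By (9) and (21), the absolute coefficient sum of $B_{t,s}$ tends to $0$. By (19), $D_{B_{t,s}}\to0$ pointwise. Summing (11) over all times from $t$ onward gives (12). ∎

### D. Proof of Lemma 4

(a) We have $P_t=\sum_{r=1}^J\pi_r(1-\theta_r)^{t+1}\le17/16$. Since $(T+1)\theta_J\le2^{I+1-J}=1/128$, the term $r=J$ alone is at least $\frac{33}{32}\cdot\frac{127}{128}>1.02$.

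(b) By (12), each $B_{t,s}$ with $s<t$ is convex. So $F_t$ is convex, and every term of the sum in (10) is nonnegative. The terms with $s<0$ add up to at least

$$(1-\sigma)P_tD_F(x,p)\ge D_F(x,p),$$

which gives $F_t\ge F$. For $t=0$ and $x=p$, all terms of the sum vanish.

(c) At negative times the expression in parentheses in (2) is zero, because all the points equal $p$. We may therefore unroll (2) over all integers $i\le t$:

$$v_{r,t}=\sum_{i\le t}e_r(t-i)\Big(\nabla\Phi_i(x_i)-\sum_{s\le i}e_{r+1}(i-s)\nabla\Phi_i(x_s)\Big).$$

Collecting the terms evaluated at $x_s$ and using (3) and (9), we get

$$G_t=\nabla F(p)-\sum_{s\le t}\nabla B_{t,s}(x_s).$$

Each $e_{r+1}$ sums to one, so $\sum_{s\le t}B_{t,s}=0$. Eliminating $B_{t,t}$ gives

$$G_t=\nabla F(p)+\sum_{s<t}\big(\nabla B_{t,s}(x_t)-\nabla B_{t,s}(x_s)\big)=\nabla F_t(x_t).$$

By (11), no existing term of (10) increases when $t$ is replaced by $t+1$. By (12), the one new term is at most $(1+\sigma)b_1D_F(\cdot,x_t)$. Also $D_{F_t}=\sum_{s<t}D_{B_{t,s}}\le(1+\sigma)P_0D_F$. Therefore, for every $y$,

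$$F_{t+1}(y)\le F_t(x_t)+\langle G_t,y-x_t\rangle+(1+\sigma)(P_0+b_1)D_F(y,x_t).$$

We have $b_1\le P_0\le17/16$, and $\nabla F$ is $2L$-Lipschitz. So the last term is at most $\frac{5L}2\|y-x_t\|^2$. Taking $y=y_{t+1}$ completes the proof. ∎
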